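# E-IPFP-SMOOTH Can Approximate Any Continuous Map of Positive Bayesian Nets, for Every Fixed Smoothing Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** E-IPFP-SMOOTH is meant to force convergence by pulling probability constraints toward the Bayesian network (BN) that is being fitted to them. We show that no fixed smoothing factor α achieves this on all networks. Take any continuous map, defined on a compact set of positive BNs with a common structure and with values in such BNs. After six binary roots and O(1/α) binary leaves are added, with one single-variable constraint per leaf, each sweep of the algorithm applies this map to any prescribed accuracy. This holds on an open set of inputs, including one whose constraints are all uniform. Conversely, if the number of variables other than such leaves is fixed, order 1/α constraints are necessary for divergence.

## 1 DYNAMICS OF E-IPFP-SMOOTH

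All variables are finite, and all conditional probability tables (CPTs) and constraints are strictly positive. We identify a BN with its joint distribution (JPD), and $\|\cdot\|$ is the $\ell_1$ norm. For a given structure, let $\Pi Q=\prod_i Q(x_i\mid\pi_i)$ be the BN whose CPTs are extracted from a JPD $Q$.

The algorithm of Peng and Zhang [1] takes a BN $Q$, constraints $R_1(y^1),\dots,R_m(y^m)$ and a factor $\alpha\in(0,1]$. It repeats the following *sweep*.

1. For $j=1,\dots,m$, do a *constraint step*:
   $R_j\leftarrow\alpha R_j+(1-\alpha)Q(y^j)$, then $Q\leftarrow Q\cdot R_j(y^j)/Q(y^j)$.
2. Do the *structural step*: $Q\leftarrow\Pi Q$.

With $\alpha=1$ this is E-IPFP [2]. The smoothing rule comes from SMOOTH [3,4], which was designed to remove the oscillation of iterative proportional fitting (IPFP) on inconsistent constraints [5].

The convergence arguments in [1] treat one constraint, and handle several by merging them into a composite one. That merger describes the *limit* of IPFP, whereas a sweep makes only one pass before the structural step. So we ask what the algorithm can do with several constraints. The answer is that it can do almost anything.

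Let $G$ be a structure on variables $x=(x_1,\dots,x_n)$, and let $\mathcal B$ be its set of positive BNs. An *extension* of $G$ adds six roots $c=(c_1,\dots,c_6)$ and leaves $y_1,\dots,y_m$, all with values $\pm1$. Every added leaf has parents $\xi=(c,x)$. There is one constraint $R_j(y_j)$ for each added leaf, and no other. Such constraints are always consistent with each other and with the structure, because a product distribution satisfies them. Let $P_t\in\mathcal B$ be the part of the network on $x$ after $t$ sweeps.

**Theorem 1.** *Let $K\subset\mathcal B$ be compact, $f:K\to\mathcal B$ continuous and $\varepsilon>0$. There is a constant $C$ with the following property. For every $\alpha\in(0,1]$ there are an extension with $m\le C/\alpha$ leaves and an open set $U$ of choices of the added CPTs and the constraints, such that for every choice in $U$, every $P_0\in\mathcal B$ and all $t\ge0$:*

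*(i) $\|P_{t+1}-f(P_t)\|<\varepsilon$ whenever $P_t\in K$;*

*(ii) after $t$ sweeps, $Q(c_6=1)>1-\varepsilon$ if $t$ is even, and $Q(c_6=1)<\varepsilon$ if $t$ is odd;*

*(iii) all constraints and all marginals $Q(y_j)$ stay within $\varepsilon$ of uniform.*

*The set $U$ contains a choice in which every constraint is exactly uniform.*

By (ii) with $\varepsilon<1/2$, the algorithm diverges on an open set of inputs. By (iii), it does so while nearly satisfying every constraint at all times. Part (i) allows much more than oscillation.

**Corollary 1.** *Fix $\alpha\in(0,1]$.*

*(a) For any distinct $P^1,\dots,P^r\in\mathcal B$ and $\varepsilon>0$, there are an extension and an open set of inputs on which $P_t$ passes within $\varepsilon$ of $P^1,\dots,P^r$ in cyclic order forever.*

*(b) Let $x$ be one binary variable, $p_t=P_t(x=1)$, $J_0=[0.2,0.4]$ and $J_1=[0.6,0.8]$. There are an extension and a choice of added CPTs, with uniform constraints, such that every binary sequence $\omega$ has a starting value $p_0$ with $p_t\in J_{\omega_t}$ for all $t$.*

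**Proof.** (a) Shrink $\varepsilon$ so that the closed $\varepsilon$-balls in $\mathcal B$ around the $P^i$ are compact and disjoint. Let $f$ send each ball to the centre of the next.

(b) Let $f$ map each $J_i$ affinely onto $[0.1,0.9]$, and take $\varepsilon=0.1$. Each $p_t$ is continuous in $p_0$. If $p_t$ maps a compact interval onto $J_{\omega_t}$, then by (i) and the intermediate value theorem $p_{t+1}$ maps a compact subinterval onto $J_{\omega_{t+1}}$. Choose $p_0$ in all these nested intervals. □

We know of no published example in which E-IPFP-SMOOTH diverges. The closest result in spirit is the universality of replicator dynamics in matrix games [6], which is proved by different means.

We will use the standard estimate
$$\|\Pi Q-P\|\le 2n\|Q-P\|\qquad(P\in\mathcal B).\tag{1}$$
To prove it, replace the CPTs of $\Pi Q$ by those of $P$ one at a time, in topological order. The $i$-th replacement moves the JPD by
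$$\sum_{x_i,\pi_i}P(\pi_i)\,|P(x_i\mid\pi_i)-Q(x_i\mid\pi_i)|\le\|P(x_i,\pi_i)-Q(x_i,\pi_i)\|+\|P(\pi_i)-Q(\pi_i)\|,$$
which is at most $2\|Q-P\|$.

## 2 CONSTRUCTION OF THE NETWORK

A leaf that depends weakly on its parents acts like friction: it pulls $Q$ toward where $Q$ was one sweep earlier. The roots $c$ will form a clock that is in a different state on consecutive sweeps, and this turns the friction into a force that we can prescribe. The structural step rewinds the clock.

Throughout a run, the JPD has the form $Q(\xi)\prod_jQ(y_j\mid\xi)$. The step for $y_j$ changes only $Q(\xi)$, the CPT of $y_j$ and $R_j$. The structural step keeps the CPTs of the leaves and replaces $Q(\xi)$ by $\prod_iQ(c_i)\cdot\Pi Q(x)$. Below, "const" denotes a term that does not depend on the argument of the distribution.

### 2.1 One leaf

Fix $M\ge1$, $0<s\le1$ and a function $\varphi(\xi)$ with $\|\varphi\|_\infty\le M-1$, called the *shape* of the leaf. Write
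$$E[y\mid\xi]=\tanh(b+s\psi(\xi)),\qquad E_R[y]=\tanh\rho,$$
$$\mu=(\rho-b)/s,\qquad V=(1-\alpha)b+\alpha\rho.$$
We call $\mu$ the *memory*. The leaf is *tame* if $\|\psi-\varphi\|_\infty\le s^2$, $|\mu|\le M$ and $|V|\le4Ms$.

**Lemma 1.** *Apply the constraint step of a tame leaf to any $Q(\xi)$, and put $z=E_Q\varphi$. The leaf stays tame, with the same $\psi$, and the new values satisfy*
$$\mu'=z+O(s^2),\tag{2}$$
$$\log Q'(\xi)=\log Q(\xi)+\alpha s^2(\mu-z)\varphi(\xi)+\mathrm{const}+O(\alpha s^4).\tag{3}$$
*The implied constants depend only on $M$.*

**Proof.** Define $\eta$ by $\tanh\eta=E_Q\tanh(b+s\psi)$. Then $|\eta-b|\le Ms$, and smoothing gives
$$\tanh\rho'=\alpha\tanh\rho+(1-\alpha)\tanh\eta.$$
The step multiplies the JPD by a constant times $e^{\lambda y}$, where $\lambda=\rho'-\eta$. Hence
$$b'=b+\lambda,\qquad Q'(\xi)\propto Q(\xi)\,\frac{\cosh(b'+s\psi(\xi))}{\cosh(b+s\psi(\xi))}.\tag{4}$$
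In particular $s\mu'=\eta-b$, so $|\mu'|\le M$. Also
$$\delta:=V'-V=\rho'-\alpha\rho-(1-\alpha)\eta.$$
Since $\rho'$ lies between $\rho$ and $\eta$, we have $|\delta|\le|\rho-\eta|\le2Ms$.

Case 1: $|V|\le2Ms$. Then $|V'|\le4Ms$.

Case 2: $|V|>2Ms$, say $V>2Ms$ by symmetry. Then $b=V-\alpha s\mu>Ms$, so $\rho,\eta\ge0$. Concavity of $\tanh$ on $[0,\infty)$ gives $\delta\le0$, and so $0\le V'\le V$.

Thus the leaf stays tame, and $b,b',\rho,\rho',\eta$ are all $O(s)$. Expanding $\tanh$ gives $\eta=b+sz+O(s^3)$, which is (2).

On this range $\tanh''=O(s)$ and $\tanh'$ is bounded below. So $\delta=O(\alpha s(\rho-\eta)^2)=O(\alpha s^3)$, and
$$\lambda=\alpha(\rho-\eta)+\delta=\alpha s(\mu-z)+O(\alpha s^3).$$
The logarithm of the ratio in (4) is
$$\int_b^{b+\lambda}\tanh(\tau+s\psi)\,d\tau=\mathrm{const}+\lambda s\psi+O(|\lambda|s^3),$$
and (3) follows. □

From now on $s=1/L$, where $L$ is large. A *block* of shape $\varphi$ and duration $T=O(L)$ consists of $\lceil T/(\alpha s^2)\rceil$ consecutive leaves of that shape. By (3), any initial part of a block adds
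$$\Lambda\varphi+\mathrm{const}+O(1/L),\qquad\Lambda=\alpha s^2\sum(\mu-z),\tag{5}$$
to $\log Q(\xi)$. The sum runs over the leaves of that part.

### 2.2 The clock

Let $\bar c$ be $c$ with its last three signs reversed. Put
$$u=(+++\,+++),\qquad v=(+++\,++-),\qquad w=(---\,+++).$$
Note that $w=-\bar u$ and $u\cdot\bar u=0$.

Write $[A_1,A_2,A_3]$ for the function of $c$ with values $A_1,A_2,A_3$ at $u,v,w$, the opposite values at $\bar u,\bar v,\bar w$, and value $0$ elsewhere. Let $H_0=50(c_4+c_5+c_6)$.

The clock has five blocks. Each is assigned a set $A$ of states of $c$, its *carrier*. The last column of the table is explained in Lemma 2.

| Block | Shape | Duration | Carrier | $H$ after the block |
|---|---|---|---|---|
| 1 | $[149,148,0]-H_0$ | $L/2$ | $u$ | $[149,\ 148,\ 0]$ |
| 2 | $[-3,-2,3]$ | $L/2$ | $u,v$ | $[149-3p,\ 148-2p,\ 3p]$ |
| 3 | $[-280,-1,0]$ | $L/2$ | $v$ | $[-131-3p,\ 147-2p,\ 3p]$ |
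| 4 | $[2,-3,-2]$ | $2L$ | $v,\bar u$ | $[-131-3p+2q,\ 147-2p-3q,\ 3p-2q]$ |
| 5 | $[1,-112,330]$ | $L/2$ | $\bar u$ | $[-130-3p+2q,\ 35-2p-3q,\ 330+3p-2q]$ |

Between Blocks 2 and 3 we insert a *program*, chosen in Section 2.3. It is a finite list of blocks of duration 1 and carrier $\{v\}$, whose shapes do not depend on $L$ or $\alpha$. The list will be invariant under $c\mapsto\bar c$, up to order. Choose $M$ so that every shape is bounded by $M-1$.

For a block with shape $\varphi$ and carrier $A$, let $I^0$ be the convex hull of the values of $\varphi$ on $\{c\in A\}$. Let $I^1$ be the same on $\{\bar c\in A\}$. For a network, let $\ell_i=\log(Q(c_i=1)/Q(c_i=-1))$.

Call a state of the algorithm *even* if

- every leaf is tame, and its memory is within $1/L$ of the interval $I^1$ of its block;
- $\|\ell-100Lu\|_\infty<\sqrt L$ and $|\ell\cdot\bar u|<1$.

Define *odd* states by exchanging $I^0$ with $I^1$ and $u$ with $\bar u$.

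**Lemma 2.** *The following holds for all large $L$, uniformly in $\alpha$ and in the current $P\in\mathcal B$. In a sweep from an even state, $Q(c\notin A)\le e^{-L/2}$ throughout each block with carrier $A$, and the sweep ends in an odd state. From an odd state the same holds with carriers $\bar A$, and the sweep ends in an even state.*

**Proof.** Replacing $c$ by $\bar c$ preserves the program up to order and negates each clock shape. Equations (2) and (3) are invariant under negating $\varphi,\mu,z$ together. So it suffices to start from an even state.

Let $\nu(c)$ count the minus signs among $c_1,c_2,c_3$. Initially $Q(c)\propto e^{\ell\cdot c/2}$, so
$$\log Q(c,x)=\log P(x)+L\,W(c)+\mathrm{const}+O(\sqrt L),\qquad W=H-100\nu,\tag{6}$$
with $H=H_0$. We call $W$ the *height*.

We use induction along the leaves. Suppose that the concentration bound held at the steps of all earlier leaves. Each of them then had $z$ within $1/L$ of $I^0$ and $\mu$ within $1/L$ of $I^1$. Up to $O(1/L)$, the difference $\mu-z$ was therefore $2$ in Blocks 1, 3 and 5, and lay in $[4,6]$ in Blocks 2 and 4. For completed blocks, (5) gives
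$$\Lambda_1,\Lambda_3,\Lambda_5=L+O(1),\qquad\Lambda_2=pL+O(1),\qquad\Lambda_4=qL+O(1),$$
for some $p\in[2,3]$ and $q\in[8,12]$. Partial blocks obey the proportional bounds. The program changes $\log Q$ by $\mathrm{const}+O(1)$.

Hence (6) still holds, with $H$ on the polygonal path through the last column of the table. Along this path, some state of the carrier is higher by at least 1 than every state outside it:

- *Block 1.* The state $u$ leads by 100 at the start and by 1 at the end.
- *Block 2.* The heights of $u$ and $v$ stay at least 140, and all others are at most 0.
- *The program and Block 3.* The state $v$ leads by $p-1\ge1$ until Block 3 starts, and by $16-5p\ge1$ when it ends.
- *Block 4.* The heights of $v$ and $\bar u$ stay at least 105, and all others are at most 0.
- *Block 5.* The state $\bar u$ leads by $5p+q-16\ge2$ at the start and by 100 at the end.

For Blocks 1, 3 and 5 the endpoints suffice, because heights are affine along a segment. Thus $Q(c\notin A)\le64e^{-L+O(\sqrt L)}\le e^{-L/2}$, which completes the induction. By (2), each new memory is within $O(L^{-2})<1/L$ of $I^0$. The leaves stay tame by Lemma 1.

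It remains to compute the new vector $\ell'$. At the end of Block 5,
$$W(\bar u)=130+3p-2q,\qquad W(w)=30+3p-2q\ge12.$$
Every other height is at most 7, since $|35-2p-3q|\le7$. The states $\bar u$ and $w$ differ in *every* coordinate, so they dominate the two values of each $c_i$. Therefore
$$\ell'=\beta\,\bar u+O(e^{-L}),\qquad\beta=\log\frac{Q(\bar u)}{Q(w)}.$$

This logarithm equals $\ell\cdot\bar u$ at the start of the sweep. The shapes of Blocks 2 and 4 take equal values at $\bar u$ and $w$. So (5) gives
$$\beta=\ell\cdot\bar u+151\Lambda_1+280\Lambda_3-331\Lambda_5+O(1)=100L+O(1).$$
Hence $\|\ell'-100L\bar u\|_\infty=O(1)<\sqrt L$. Since $u\cdot\bar u=0$, also $|\ell'\cdot u|=O(e^{-L})<1$. The new state is odd. □

### 2.3 The program

Write $\langle P,a\rangle=\sum_xP(x)a(x)$. The functions $P\mapsto1/\langle P,a\rangle$, with $a>0$, span a dense subspace of the continuous functions on $K$. Indeed, for any function $\theta(x)$ and small $\tau$,
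$$\frac1{\langle P,1-\tau\theta\rangle}=\sum_{j\ge0}\tau^j\langle P,\theta\rangle^j.$$
Subtracting lower terms, dividing by $\tau^j$ and letting $\tau\to0$ shows inductively that the closed span contains every $\langle P,\theta\rangle^j$. Powers of linear forms span all polynomials, and the Stone–Weierstrass theorem applies.

So for any $\varepsilon_1>0$ there are positive functions $a_1,\dots,a_N$ and real functions $g_1,\dots,g_N$ of $x$ with
$$\Big|\log\frac{f(P)(x)}{P(x)}-\sum_{i=1}^N\frac{g_i(x)}{\langle P,a_i\rangle}\Big|<\varepsilon_1\qquad\text{for all }P\in K\text{ and all }x.\tag{7}$$

Put $a_0=1$ and $h_i=\log(a_i/a_{i-1})$, and fix a small $\gamma>0$. For $i=1,\dots,N$ in turn, the program has a *load* block and then a *read* block, with shapes
$$\varphi_i^{\rm load}=\big(\gamma^{-1}-\gamma h_i(x)\big)\mathbf 1_{c=v},\qquad
\varphi_i^{\rm read}=\frac{\gamma}{a_i(x)}\mathbf 1_{c=v}-\frac{g_i(x)}{\gamma}\mathbf 1_{c=\bar u}.$$
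These $2N$ blocks are followed, in the same order, by their mirror images under $c\mapsto\bar c$.

In the next lemma, constants in $O(\gamma)$ and $O(\gamma^2)$ depend only on the $a_i$ and $g_i$. The term $o(1)$ tends to zero as $L\to\infty$ with $\gamma$ fixed, uniformly in $\alpha$ and in the state.

**Lemma 3.** *In a sweep from an even state with current part $P$, just before the structural step,*
$$\log Q(x\mid c=\bar u)=\log P(x)+\sum_{i=1}^N\frac{g_i(x)}{\langle P,a_i\rangle}+\mathrm{const}+O(\gamma^2)+o(1).$$
*From an odd state the same holds for $Q(x\mid c=u)$.*

**Proof.** Start from an even state. Initially $Q(x\mid c)=P(x)$ for every $c$. The clock shapes do not depend on $x$, and the mirrored shapes vanish at $v$ and $\bar u$. By (5), those blocks change $\log Q(x\mid v)$ and $\log Q(x\mid\bar u)$ only by $o(1)$.

The load and read shapes vanish at $\bar v$, so their leaves have $\mu=o(1)$. By Lemma 2 they have $z=E_Q[\varphi\mid c=v]+o(1)$.

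In the $i$-th load block, $\Lambda=-\gamma^{-1}+O(\gamma)+o(1)$. Up to $\mathrm{const}+O(\gamma^2)+o(1)$, this block adds $h_i$ to $\log Q(x\mid v)$ and nothing to $\log Q(x\mid\bar u)$.

In any initial part of a read block, $\Lambda=O(\gamma)+o(1)$. It therefore changes $\log Q(x\mid v)$ only by $O(\gamma^2)+o(1)$.

Consequently, throughout the $i$-th read block,
$$Q(x\mid v)=\frac{P(x)a_i(x)}{\langle P,a_i\rangle}\,e^{O(\gamma^2)+o(1)}.$$
For this whole block we get $\Lambda=-\gamma/\langle P,a_i\rangle+\gamma\,O(\gamma^2)+o(1)$. So it adds $g_i/\langle P,a_i\rangle+\mathrm{const}+O(\gamma^2)+o(1)$ to $\log Q(x\mid\bar u)$. Summing over $i$ proves the claim.

From an odd state, the two halves of the program exchange roles. □

**Proof of Theorem 1.** Choose $\varepsilon_1$, then $\gamma$, then $L$, all independently of $\alpha$. There are finitely many blocks with fixed durations, so $m\le C/\alpha$.

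Let $U$ consist of the choices that define an even state with all inequalities strict. It is open, because $(b,\psi,\rho)\mapsto(b+s\psi,\rho)$ is a surjective linear map. It contains a choice with uniform constraints: take $\ell=100Lu$, and for each leaf take $\psi=\varphi$, $\rho=0$ and $b=-s\mu$ with $\mu\in I^1$.

By Lemma 2, the states alternate between even and odd forever. This gives (ii). Tameness gives $b,\rho=O(1/L)$, and hence (iii).

Now let $P_t\in K$. Just before the next structural step, the conditioning event in Lemma 3 has probability $1-o(1)$. With (7), this gives
$$\|Q(x)-f(P_t)\|=O(\varepsilon_1)+O(\gamma^2)+o(1).$$
Our choices can make this smaller than $\varepsilon/(2n)$. Then (1) gives (i). □

## 3 SAFE SMOOTHING FACTORS

The construction uses more constraints as $\alpha$ decreases, and this cannot be avoided. We return to arbitrary networks and constraints. Call a variable an *observed leaf* if it has no children and occurs in constraints only by itself.

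**Theorem 2.** *Suppose that there are $m$ constraints, consistent or not, and at most $d$ variables other than observed leaves. If $\alpha m(2d+3)<1$, the JPDs and the constraints converge geometrically. The limit is a BN with the given structure that satisfies the limiting constraints. The same holds if the factor varies and is eventually at most such an $\alpha$.*

**Proof.** Let $D_t$ be the total $\ell_1$ length of the constraint steps in sweep $t$.

As in Section 2, the structural step keeps the conditional distribution of the observed leaves given the other variables. Apply (1) to those other variables, with $P$ the network at the start of the sweep. It shows that the structural step of sweep $t$ has length at most $(2d+1)D_t$.

The step for $R_j$ has length $\alpha\|R_j-Q(y^j)\|$, evaluated just before that step. For $t\ge2$, this $R_j$ is the marginal of the JPD just after the same step in sweep $t-1$. Since then the JPD has moved by at most $(2d+2)D_{t-1}+D_t$. Summing over $j$ gives
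$$D_t\le\alpha m\big((2d+2)D_{t-1}+D_t\big),\qquad\text{so}\qquad D_t\le\frac{\alpha m(2d+2)}{1-\alpha m}\,D_{t-1}.$$
The ratio is less than 1, so the JPDs converge geometrically. Every sweep ends in a BN, and every $R_j$ is a marginal of a recent JPD. This gives the remaining claims. Only an upper bound on the factor was used. □

Let $\alpha^*(d,m)$ be the supremum of the $a\in(0,1]$ such that every $\alpha\le a$ gives convergence on all inputs with at most $m$ constraints and at most $d$ variables other than observed leaves.

**Corollary 2.** *There is an absolute constant $C$ such that, for $d\ge7$ and $m\ge1$,*
$$\frac1{(2d+3)m}\le\alpha^*(d,m)\le\frac Cm.$$

**Proof.** The lower bound is Theorem 2. For the upper bound, apply Theorem 1 to one binary variable, with any fixed $K$ and $f$ and with $\varepsilon=1/4$. Take $\alpha=C/m$ if $m\ge C$. If $m<C$ the bound is trivial. □

The single-constraint results of [1] are not affected. For completeness, here is a proof that one constraint gives convergence for every $\alpha<1$; the corresponding proof is omitted in [1]. Write $I$ for I-divergence, let $\tilde Q$ be the JPD after the constraint step, and let $R'$ and $Q'$ be the results of the sweep. Theorem 1 of [1] states that $I(\tilde Q\,\|\,Q')\le I(\tilde Q\,\|\,Q)$. Together with marginalization and convexity, it gives
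$$I(R'\,\|\,Q'(y))\le I(\tilde Q\,\|\,Q')\le I(\tilde Q\,\|\,Q)=I(R'\,\|\,Q(y))\le\alpha\,I(R\,\|\,Q(y)).$$
By Pinsker's inequality, the step lengths decay geometrically. What fails is the passage from one constraint to several.

Letting $\alpha$ decrease to zero is suggested in [1] as a way to save time. By Theorems 1 and 2, it also supplies a guarantee of convergence that no fixed factor provides.

The constant $C$ in our construction is very large, and Theorem 1(i) controls the error of each sweep, not the accumulated error along an orbit of $f$. We do not know whether $\alpha^*(d,m)$ stays bounded away from zero as $d$ grows with $m\ge2$ fixed.

## REFERENCES

[1] Y. Peng and S. Zhang, 'Integrating Probability Constraints into Bayesian Nets', *Proc. 19th European Conference on Artificial Intelligence*, 2010.

[2] Y. Peng and Z. Ding, 'Modifying Bayesian Networks by Probability Constraints', *Proc. 21st Conference on Uncertainty in Artificial Intelligence*, 2005. arXiv:1207.1356.

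[3] S. Zhang, Y. Peng and X. Wang, 'An Efficient Method for Probabilistic Knowledge Integration', *Proc. 20th IEEE International Conference on Tools with Artificial Intelligence*, 2008.

[4] Y. Peng, S. Zhang and R. Pan, 'Bayesian Network Reasoning with Uncertain Evidences', *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 2010.

[5] J. Vomlel, 'Integrating Inconsistent Data in a Probabilistic Model', *Journal of Applied Non-Classical Logics*, 2004.

[6] G. P. Andrade, R. Frongillo and G. Piliouras, 'Learning in Matrix Games can be Arbitrarily Complex', *Proc. Conference on Learning Theory*, 159–185, 2021. arXiv:2103.03405.
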